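\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\lap}{\Delta_{\mathbb{S}^2}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dn}{d^{(n)}}

\title{DeepSphere by circle averages:\\ a short proof of convergence and equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical network DeepSphere is justified by a theorem: on equal-area samplings with small patches, the Gaussian graph Laplacian converges to the Laplace--Beltrami operator.
The published proof relies on a result of Belkin and Niyogi about general manifolds.
We give a one-page proof that uses only calculus.
It rests on one inequality, which says that the graph Laplacian is close to a one-dimensional average of difference quotients over circles.
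Convergence and rotation equivariance both follow in a few lines.
The argument allows more kernel widths than the original one, and it proves equivariance uniformly for all Lipschitz signals.
\end{abstract}

\section{Introduction}

A filter acting on spherical data should commute with rotations.
The filters of DeepSphere \citep{deepsphere} are polynomials in a graph Laplacian, and have this property only approximately \citep[see also][]{milani}.
The main theorem of \citet[Theorem~3.1]{deepsphere} explains why the approximation improves with resolution: once rescaled, the graph Laplacian tends to the Laplace--Beltrami operator.

Their proof compares the graph Laplacian with an integral operator, and then quotes \citet{belkin} for the limit of that operator.
The quoted result holds on any compact submanifold and contains most of the work.
Its standard proof cuts off the kernel, compares chords with geodesics to fourth order, expands the volume element, and estimates a Gaussian integral for each Taylor term.
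\citet[Theorem~3.1]{gine} give the details, and the recent treatment of \citet{xu} still goes through the fourth-order comparison.
Grids on general manifolds are also studied by \citet{vanginkel}, who measure their quality by the Kantorovich distance.

Analysis on the sphere has more direct tools.
Describing the Laplacian by averages over circles is classical in the theory of Laplace series \citep{rudin,berens}.
Integrating a kernel in the rescaled variable $1-x\cdot y$ is the usual way to compute the bias of a directional density estimator \citep{hall,klemela,zhang}.
Those bias computations are the closest antecedent of our treatment of the integral.
On $\Sph$ this variable is uniformly distributed, as Archimedes knew.

We combine these ideas with the patchwise comparison of a sum and an integral used by \citet{deepsphere}.
None of these ingredients is ours.
The contribution is the short proof they yield together, helped by the observation that the summand of the graph Laplacian has a Lipschitz constant independent of the kernel width.
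The kernel and the area element are never approximated, so no cutoff, curvature correction or tail estimate is needed.
No result of the papers above is used in the proof.

\section{Method}\label{sec:method}

\paragraph{Sampling.}
Let $\mu$ be the uniform probability measure on the unit sphere $\Sph\subset\R^3$, and let $\norm{\cdot}$ be the Euclidean norm.
A sampling consists of points $x_1,\dots,x_n\in\Sph$ and measurable patches $\sigma_1,\dots,\sigma_n$ that partition $\Sph$ up to null sets.
It is \emph{equal-area} if $\mu(\sigma_i)=1/n$ for all $i$.
Put
\[
  \dn=\max_i\,\sup_{x\in\sigma_i}\norm{x-x_i}.
\]
Chords are shorter than arcs, so a bound on the geodesic radii of the patches also bounds $\dn$.

\paragraph{Graph.}
Since $|\Sph|=4\pi$, the scaled extended graph Laplacian of \citet{deepsphere} with kernel width $t>0$ is
\begin{equation}\label{eq:graph}
  \hat L_n^t f(y)=\frac{1}{nt^2}\sum_{i=1}^n e^{-\norm{x_i-y}^2/4t}\bigl(f(y)-f(x_i)\bigr).
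\end{equation}

\paragraph{Circles.}
Take $y$ as the north pole, with colatitude $\theta$ and longitude $\varphi$.
We label the circles around $y$ by
\[
  u=\tfrac14\norm{x-y}^2=\sin^2(\theta/2)\in[0,1],
\]
and write $x(u,\varphi)$ for the point with these coordinates.
As $du=\frac12\sin\theta\,d\theta$, we have Archimedes' formula
\begin{equation}\label{eq:archimedes}
  d\mu=\frac{\sin\theta\,d\theta\,d\varphi}{4\pi}=du\,\frac{d\varphi}{2\pi}.
\end{equation}
The \emph{circle quotient} of a continuous function $f$ at $y$ is the continuous function
\begin{equation}\label{eq:q}
  q_{f,y}(u)=\frac1u\int_0^{2\pi}\bigl(f(y)-f(x(u,\varphi))\bigr)\frac{d\varphi}{2\pi},
  \qquad 0<u\le1.
\end{equation}

\section{Convergence and equivariance}

\subsection{Problem formulation}

We want to show that $\hat L_n^t f(y)$ tends to $\lap f(y)$, where $\lap=-\operatorname{div}\nabla$.
Use the normal coordinates $v=\theta(\cos\varphi,\sin\varphi)$ at $y$.
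If $f$ is twice differentiable at $y$, then
\begin{equation}\label{eq:taylor}
  f(x)=f(y)+a\cdot v+\tfrac12 v^{\top}Hv+o(\theta^2),
  \qquad \lap f(y)=-\operatorname{tr}H,
\end{equation}
for a vector $a$ and a symmetric matrix $H$.
We say that $\lap f(y)$ \emph{is defined} whenever such an expansion holds at the single point $y$.

The original theorem is stated for Lipschitz $f$ and leaves the existence of $\lap f(y)$ implicit.
Its proof invokes a result stated for $f\in C^\infty$.
We make the existence explicit, since without it there may be no finite limit (Section~\ref{sec:examples}), and we assume no further smoothness.

Rotations act by $R(g)f(x)=f(g^{-1}x)$ for $g\in SO(3)$.
Equivariance means commuting with every $R(g)$.

\subsection{Analysis of the graph Laplacian}

\begin{theorem}\label{thm:convergence}
Consider equal-area samplings with $\dn\le Cn^{-\alpha}$, where $\alpha\in(0,1/2]$.
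Let $t_n=n^\beta$ with any $\beta\in(-\alpha/2,0)$.
Then, for every Lipschitz $f:\Sph\to\R$ and every $y$ at which $\lap f(y)$ is defined,
\[
  \lim_{n\to\infty}\hat L_n^{t_n}f(y)=\lap f(y).
\]
\end{theorem}

The original statement asks for one exponent $\beta$, and its proof provides the smaller interval $(-2\alpha/5,0)$.
The proof of Theorem~\ref{thm:convergence} is in Appendix~\ref{app:convergence}.
The inequality behind it also gives a quantitative form of \citet[Theorem~3.2]{deepsphere}, proved in Appendix~\ref{app:equivariance}.

\begin{theorem}\label{thm:equivariance}
For every equal-area sampling, every $t>0$ and every $f$ with Lipschitz constant $C_f$,
\[
  \sup_{g\in SO(3)}\ \sup_{y\in\Sph}\,
  \bigl|R(g)\hat L_n^t f(y)-\hat L_n^t R(g)f(y)\bigr|\le\frac{4C_f\dn}{t^2}.
\]
For the samplings and widths of Theorem~\ref{thm:convergence}, the right-hand side tends to zero.
\end{theorem}

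The published proof of equivariance passes through $\lap f$, so it applies only where that exists.
Theorem~\ref{thm:equivariance} has no such restriction.

Appendix~\ref{app:details} contains two complements, which the main proofs do not use.
Both limits hold for all $\beta\in(-\alpha,0)$.
Moreover, for an arbitrary Lipschitz $f$, the functions $\hat L_n^{t_n}f$ converge to $\lap f$ as distributions.

\section{Examples}\label{sec:examples}

Proposition~\ref{prop:main} in Appendix~\ref{app:convergence} shows that, for the samplings and widths of Theorem~\ref{thm:convergence} and every Lipschitz $f$,
\[
  \hat L_n^{t_n}f(y)=\int_0^{1/t_n}se^{-s}\,q_{f,y}(t_ns)\,ds+o(1).
\]

\paragraph{A spherical harmonic.}
For $f(x)=x\cdot y=1-2u$ we have $q_{f,y}\equiv2$.
The limit is $2$, which agrees with the eigenvalue $\ell(\ell+1)$ in degree $\ell=1$.

\paragraph{A cone.}
For the Lipschitz function $f(x)=\norm{x-y}=2\sqrt u$ we have $q_{f,y}(u)=-2/\sqrt u$.
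Hence $\hat L_n^{t_n}f(y)\sim-\sqrt{\pi/t_n}\to-\infty$.
The Lipschitz condition alone therefore does not give a finite limit at every point.

\section{Conclusion}

In Archimedes' coordinate the Gaussian kernel is an exponential and the area element is constant.
Convergence of the graph Laplacian then reduces to one Lipschitz estimate and one limit of a single-variable integral.
Equivariance needs only the estimate.
The argument uses the symmetry of the sphere and does not replace the theory on general manifolds.
Like the original theorems, it concerns the fully connected graph, and it does not address nearest-neighbor sparsification or spectral convergence.

\newpage
\noindent{\LARGE\scshape Supplementary Material}
\appendix

\section{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}

\paragraph{Preliminaries.}
Fix $y\in\Sph$, $t>0$ and $f$ with $|f(x)-f(x')|\le C_f\norm{x-x'}$. Put
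\[
  K(r)=e^{-r^2/4t},\qquad \psi(x)=K(\norm{x-y})\bigl(f(y)-f(x)\bigr).
\]

\paragraph{Building the proof.}
Both theorems come from the following inequality.

\begin{prop}\label{prop:main}
For every equal-area sampling,
\[
  \Bigl|\hat L_n^t f(y)-\int_0^{1/t}se^{-s}\,q_{f,y}(ts)\,ds\Bigr|\le\frac{2C_f\dn}{t^2}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:archimedes}, \eqref{eq:q} and the substitution $u=ts$,
\begin{equation}\label{eq:exact}
  \frac1{t^2}\int_{\Sph}\psi\,d\mu
  =\frac1{t^2}\int_0^1e^{-u/t}\,u\,q_{f,y}(u)\,du
  =\int_0^{1/t}se^{-s}\,q_{f,y}(ts)\,ds.
\end{equation}
By \eqref{eq:graph} and $\mu(\sigma_i)=1/n$, the difference to be bounded is therefore
\begin{equation}\label{eq:patches}
  \frac1{t^2}\sum_{i=1}^n\int_{\sigma_i}\bigl(\psi(x_i)-\psi(x)\bigr)\,d\mu(x),
\end{equation}
and it suffices to show that $\psi$ is $2C_f$-Lipschitz.
Name two points $x,x'$ so that $r=\norm{x-y}\le r'=\norm{x'-y}$. Then
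\[
  \psi(x)-\psi(x')=K(r')\bigl(f(x')-f(x)\bigr)+\bigl(K(r)-K(r')\bigr)\bigl(f(y)-f(x)\bigr).
\]
Since $r'-r\le\norm{x-x'}$, the mean value theorem gives $\rho\in[r,r']$ with $|K(r)-K(r')|\le\frac{\rho}{2t}K(\rho)\norm{x-x'}$.
Also $K(r')\le K(\rho)$ and $|f(y)-f(x)|\le C_f\rho$.
With $z=\rho^2/4t$ we get
\begin{equation}\label{eq:lipschitz}
  |\psi(x)-\psi(x')|\le(1+2z)e^{-z}\,C_f\norm{x-x'}\le2C_f\norm{x-x'},
\end{equation}
because $1+z\le e^z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Average \eqref{eq:taylor} over $\varphi$.
The linear term has mean zero, and the quadratic term has mean $\frac14\theta^2\operatorname{tr}H$.
Since $u=\sin^2(\theta/2)\sim\theta^2/4$,
\[
  q_{f,y}(u)\longrightarrow-\operatorname{tr}H=\lap f(y)\qquad\text{as }u\to0.
\]
In particular the continuous function $q_{f,y}$ is bounded on $(0,1]$.
As $t_n\to0$ and $\int_0^\infty se^{-s}\,ds=1$, dominated convergence shows that the integral in Proposition~\ref{prop:main} tends to $\lap f(y)$.
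The error is at most $2C_fC\,n^{-\alpha-2\beta}$, which tends to zero because $\beta>-\alpha/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equivariance}}\label{app:equivariance}

\begin{proof}
The rotation $g^{-1}$ maps each circle around $y$ isometrically onto the circle around $g^{-1}y$ with the same label $u$.
Hence $q_{R(g)f,\,y}=q_{f,\,g^{-1}y}$.
The function $R(g)f$ also has Lipschitz constant $C_f$.
By Proposition~\ref{prop:main}, the numbers $\hat L_n^tR(g)f(y)$ and $\hat L_n^tf(g^{-1}y)=R(g)\hat L_n^tf(y)$ both lie within $2C_f\dn/t^2$ of the same integral.
\end{proof}

\section{Further details}\label{app:details}

\subsection{Narrower kernels}

Write $d=\dn$. The bound in Proposition~\ref{prop:main} can be replaced by
\begin{equation}\label{eq:better}
  8C_f\,\frac dt\,e^{d^2/8t}.
\end{equation}
To see this, apply the first inequality of \eqref{eq:lipschitz} to $x_i$ and a point $x=x(u,\varphi)\in\sigma_i$.
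The number $\rho$ lies between $\norm{x-y}$ and $\norm{x_i-y}$.
Thus $4u\le(\rho+d)^2\le2\rho^2+2d^2$, which gives $z/2\ge u/4t-d^2/8t$.
Since $1+2z\le2+z+z^2/4\le2e^{z/2}$, we obtain
\[
  |\psi(x_i)-\psi(x)|\le2C_f\,d\,e^{-z/2}\le2C_f\,d\,e^{d^2/8t}e^{-u/4t}.
\]
By \eqref{eq:archimedes}, $\int e^{-u/4t}\,d\mu\le4t$, so \eqref{eq:patches} is bounded in absolute value by \eqref{eq:better}.

As $d\le2$, this bound tends to zero whenever $d/t\to0$.
The limits in both theorems therefore hold whenever $t_n\to0$ and $\dn/t_n\to0$.
This includes $t_n=n^\beta$ for every $\beta\in(-\alpha,0)$.

\subsection{Arbitrary Lipschitz signals}

Take the samplings and widths of Theorem~\ref{thm:convergence}.
For every Lipschitz $f$ and every $h\in C^2(\Sph)$,
\begin{equation}\label{eq:weak}
  \int h\,\hat L_n^{t_n}f\,d\mu\longrightarrow\int f\,\lap h\,d\mu.
\end{equation}
Indeed, let $\hat L^tf(y)$ denote the quantity \eqref{eq:exact}.
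The bound in Proposition~\ref{prop:main} is uniform in $y$, and the kernel is symmetric in $x$ and $y$. By Fubini's theorem,
\[
  \int h\,\hat L_n^{t_n}f\,d\mu=\int h\,\hat L^{t_n}f\,d\mu+o(1)=\int f\,\hat L^{t_n}h\,d\mu+o(1).
\]
The proof of Theorem~\ref{thm:convergence} shows that $\hat L^{t_n}h\to\lap h$ pointwise.
Taylor's formula along great circles and the inequality $u\ge\theta^2/\pi^2$ give $|q_{h,y}(u)|\le\frac{\pi^2}{2}\norm{\nabla^2h}_\infty$ for all $y$ and $u$.
The same constant bounds $|\hat L^{t_n}h|$, so \eqref{eq:weak} follows by dominated convergence.

\end{document}
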